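# Semi-Infinitely Constrained Optimization and Reinforcement Learning at the Cost of One Feasibility Check

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard algorithms for semi-infinitely constrained Markov decision processes (SICMDPs), and for convex semi-infinite programs in general, search the index set for a violated constraint in every iteration. We show that the whole optimization can be done for the price of one feasibility check. Our algorithm returns an exactly feasible, $\epsilon$-optimal solution. Up to logarithmic factors and the cost of running an unconstrained learner, it uses only as many constraint measurements as are needed to verify the $\epsilon$-optimal solution that is easiest to verify. Under noise, we prove matching lower bounds instance by instance.

As a consequence, for constraints that are $\alpha$-Hölder in an $m$-dimensional index, the dimension-free oracle complexity of convex semi-infinite programming is $\widetilde\Theta(\epsilon^{-\max\{2,m/\alpha\}})$, with exact or sampled evaluations. In the Lipschitz case, the best guarantees obtained by discretization are $\widetilde O(\epsilon^{-m-2/3}+\epsilon^{-2})$ and $\widetilde O(\epsilon^{-m-2})$, respectively.

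## 1 Introduction

Many sequential decision problems require a constraint to hold at every location of a region, or for every value of an uncertain parameter. Zhang, Peng, Yang and Zhang [1] introduced SICMDPs to model such problems. They argue that replacing the index set $Y\subset\mathbb R^m$ by a grid of unrelated constraints is wasteful, because it forgets continuity in the index [1, Remark 1].

Their experiments support this view, but their bounds do not. They point out that neither of their algorithms is provably better than a grid, and suggest that random search benefits from the structure of the instance and from drawing fresh points [1, Remarks 2 and 6].

The bottleneck is the search over $Y$. Their policy optimization algorithm, SI-CPO, runs $\widetilde O(\epsilon^{-2})$ iterations. Each iteration evaluates $\widetilde O(\epsilon^{-m})$ constraints on $\widetilde O(\epsilon^{-2})$ trajectories [1, Theorem 7]. This paper asks how much of that work is necessary.

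Some of it is unavoidable, since even an algorithm that is handed a solution must check that it is feasible. Let $V(z)$ be the number of measurements needed to check a point $z$. We prove that, for convex problems, the constraints cost

$$
\min\{V(z): z \text{ is feasible and } \epsilon\text{-optimal}\}
$$

measurements, up to logarithmic factors and the cost of an unconstrained learner. The algorithm knows neither this number nor the minimizing point. It needs no uniqueness, no curvature and no concavity in the index. Prior knowledge about the dependence on the index can be given by any symmetric convex function class.

Convexity in the decision is essential. Suppose there are $k$ decisions, each with its own noisy constraint of mean $\pm\epsilon$, and exactly one is feasible. Checking that one takes order $\epsilon^{-2}$ samples, while finding it takes order $k\epsilon^{-2}$.

The result also determines the worst-case complexity. For Lipschitz constraints, the numbers of evaluations compare as follows, with logarithms omitted.

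| Method | Oracle | Evaluations |
|---|---|---|
| SI-CPO with random search [1] | sampled | $\epsilon^{-m-4}$ |
| Grid and a stochastic primal-dual method [9] | sampled | $\epsilon^{-m-2}$ |
| Grid and ball acceleration [7, 8] | exact | $\epsilon^{-m-2/3}+\epsilon^{-2}$ |
| **This paper, with a matching lower bound** | **either** | $\epsilon^{-m}+\epsilon^{-2}$ |

For a planar index set, as in both experiments of [1], a continuum of constraints therefore has the same rate as a single constraint. The same is true in every fixed dimension $m$ when the constraints are twice differentiable in the index and the binding ones are nondegenerate.

## 2 Related work

Most complexity results in semi-infinite programming count outer iterations, each of which searches or integrates over $Y$. This includes constraint sampling [2], inexact primal-dual methods [3], and exchange methods [4, 5]. First-order methods avoid the search when the constraints are concave in the index [6].

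For $N$ unrelated convex functions with exact oracles, Carmon et al. [7] and Asi et al. [8] showed that minimizing the maximum has dimension-free complexity $\widetilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$. With sampled oracles the complexity is $\widetilde\Theta(N\epsilon^{-2})$ [9]. Since both bounds are tight, our rate for $m\ge2$ cannot come from a guarantee that treats the $N\asymp\epsilon^{-m}$ grid constraints as unrelated.

The cost of certifying the maximum of one Lipschitz function is known instance by instance [10]. Degenne and Koolen [11] showed that pure exploration costs as much as verifying the easiest correct answer, in the limit of vanishing error probability. At a fixed error probability, search can be much more expensive [12]. Our results show that convexity removes this gap. Gap-dependent regret bounds for finite zero-sum games appear in [13], and our notion of a safe algorithm follows [14].

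Several of our tools are known. The inner loop is the clipped primal-dual scheme of Clarkson, Hazan and Woodruff [15]. The estimator comes from the duality behind affine minimax estimation [16]. For Hölder classes it is a randomized form of Heinrich's multilevel method [17], and it is related to algorithmic chaining [18]. The lower bounds use the standard change of measure [19].

The main new step is to optimize the decision and its verification design jointly. Each run uses the design produced by the previous run, and a geometric average cancels the resulting errors.

## 3 The Model

We consider the problem

$$
\min_{x\in X} f_0(x)\quad\text{s.t.}\quad f(x,y)\le0,\ \ \forall y\in Y. \tag{P}
$$

Here $X$ is a compact convex subset of a Euclidean space of any dimension. The functions $f_0$ and $f(\cdot,y)$ are continuous and convex, with values in $[-1,1]$. We write $f(x,\circ)=f_0(x)$, and we assume that all maps below are measurable.

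Let $f^*$ be the optimal value. A point is *$\epsilon$-optimal* if it is feasible and has objective at most $f^*+\epsilon$. The *slack* and the *margin* of $z$ are

$$
\Delta_z(y)=-f(z,y),\qquad \operatorname{mar}(z)=\inf_{y\in Y}\Delta_z(y).
$$

Prior knowledge is described by a symmetric convex class $\mathcal G$ of functions $Y\to[-1,1]$ that contains the constant $1$. The available measurements form a set $\mathcal E$ of linear functionals on $\operatorname{span}\mathcal G$, with $|e(g)|\le1$ for $e\in\mathcal E$ and $g\in\mathcal G$.

**Assumption 1 (Scenarios).** At any $x\in X$ we can draw a fresh *scenario*. It consists of an observed number $G_0\in[-1,1]$ with mean $f_0(x)$, and a hidden function $G\in\mathcal G$ with mean $f(x,\cdot)$. A *measurement* $e\in\mathcal E$ of the scenario returns $e(G)$ plus independent centered noise of variance at most $1$. The noise may be zero.

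**Assumption 2 (Nets).** For each $\rho\in(0,1]$ there is a finite set $Y_\rho\subset Y$ such that every $y\in Y$ has some $y'\in Y_\rho$ with $\sup_{g\in\mathcal G}|g(y)-g(y')|\le\rho/8$. We take $Y_\rho$ of the smallest possible size $N_\rho$.

Only $\log N_\rho$ enters our bounds.

**Assumption 3 (Unconstrained learner).** There are an online algorithm and a known $R\ge1$ with the following property. Given $T$, the algorithm plays $x_1,\dots,x_T\in X$. After playing $x_t$, it receives an adaptively chosen index $i_t\in Y\cup\{\circ\}$ and weight $\lambda_t\in[0,1]$. For every fixed $z\in X$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,

$$
\sum_{t=1}^T\lambda_t\big(f(x_t,i_t)-f(z,i_t)\big)\le R\sqrt{T\log(2/\delta)}.
$$

**Example 1 (Lipschitz convex programs).** Suppose $X$ lies in the unit ball, and unbiased subgradients in $x$ of norm at most $1$ are available. Online gradient descent [20], together with Lemma 7, gives $R=O(1)$ with one subgradient per step.

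**Example 2 (SICMDPs).** In the notation of [1], let $X$ be the set of normalized occupancy measures $\nu$. Put $f_0(\nu)=-\nu^\top r$ and, up to scaling, $f(\nu,y)=\nu^\top c_y-(1-\gamma)u_y$. Running a policy for a geometric time gives $(s,a)\sim\nu$, and hence the scenario $G(y)=c_y(s,a)-(1-\gamma)u_y$. Convex combinations in $X$ are mixtures of policies.

A *design* is a finite measure $\omega$ on $\mathcal E$. Its mass $|\omega|$ represents a number of measurements. Put $\|g\|_\omega^2=\int e(g)^2\,d\omega(e)$.

**Definition 1.** For $\kappa>0$, the *width* of a design and the *verification cost* of a point are

$$
w^\kappa_\omega(y)=\sup_{g\in\kappa\mathcal G}\frac{|g(y)|}{\sqrt{1+\|g\|_\omega^2}},\qquad
V_\kappa(z)=\inf\big\{|\omega| : w^\kappa_\omega\le\Delta_z\text{ on }Y\big\}.
$$

The width is the size of a change to constraint $y$ that the design could miss. For example, take finitely many unrelated constraints with point measurements. Then $w^\kappa_\omega(y)=(\kappa^{-2}+\omega_y)^{-1/2}$, so $V_\kappa(z)\asymp\sum_y\Delta_z(y)^{-2}$ for strictly feasible $z$ and $\kappa\ge2$.

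**Definition 2.** An algorithm is *safe* on an instance if it returns an infeasible point with probability at most $1/8$. It may decline to return a point.

## 4 Algorithms

We use three procedures. PLAY satisfies each constraint to the accuracy that a given design allows. SEARCH calls PLAY repeatedly to find a good point within a given budget. SOLVE increases the budget until it can certify near-optimality.

### 4.1 The PLAY Algorithm

Fix a budget $B\ge1$ and a resolution $\rho\in(0,1]$. Set

$$
c=\tfrac1{50},\qquad M=R^2/\rho^2,\qquad I=Y_\rho\cup\{\circ\}.
$$

The *tolerance* of a design is $\sigma_\omega(y)=\max\{\rho,w^{50}_\omega(y)\}$, with $\sigma_\omega(\circ)=\rho$.

**Lemma 1.** *For each $y$, the map $\omega\mapsto\sigma_\omega(y)$ is convex. Moreover, there is $\phi_y\in L^2(\omega)$ with $\|\phi_y\|_{L^2(\omega)}\le\sigma_\omega(y)$ and*

$$
\Big|g(y)-\int\phi_y(e)\,e(g)\,d\omega(e)\Big|\le c\,\sigma_\omega(y),\qquad\forall g\in\mathcal G.
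$$

*Proof.* See Appendix A.

Thus one random measurement gives a nearly unbiased estimate of all the constraints at once.

> **Algorithm 1: PLAY$(\omega,\mathcal T)$**
>
> **Input:** a design with $|\omega|\le B$, a convex set $\mathcal T\subset[-2,2]^I$ of offsets, and a confidence level $\delta'\le1/2$.
>
> Fail if $\mathcal T$ is empty. Put $\sigma=\sigma_\omega$, $b=\lceil B/M\rceil$, $\eta=c/(20M)$ and $T=\lceil C_0M\log(|I|/\delta')\rceil$, where $C_0$ is a large absolute constant. Restart the learner. For $t=1,\dots,T$:
>
> 1. Obtain $x_t$ from the learner. Let $p_t(i)\propto\exp\big(\eta\sum_{j<t}\hat g_j(i)\big)$ be a distribution on $I$.
> 2. Choose $\tau_t\in\mathcal T$ that minimizes $\sum_ip_t(i)\tau(i)/\sigma(i)$ to within $c$.
> 3. Draw one scenario at $x_t$. Draw $e_1,\dots,e_b$ independently from $\omega/|\omega|$, and let $Z_1,\dots,Z_b$ be the measured values. Put
> $$U_t(y)=\frac{|\omega|}{b\,\sigma(y)}\sum_{j=1}^b\phi_y(e_j)Z_j,\qquad U_t(\circ)=\frac{G_0}{\rho}.$$
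> If $\omega=0$, put $U_t(y)=0$.
> 4. Let $\hat g_t(i)=\operatorname{clip}(U_t(i))+\tau_t(i)/\sigma(i)$, where clipping is to $[-6M/c,6M/c]$.
> 5. Draw $i_t\sim p_t$ and give it to the learner with weight $\rho/\sigma(i_t)$.
>
> If $\max_i\frac1T\sum_t\hat g_t(i)\le8c$, return the averages $(\bar x,\bar\tau)$. Otherwise fail.

**Lemma 2.** *With probability at least $1-\delta'$, both of the following hold.*

1. *If PLAY returns $(\bar x,\bar\tau)$, then $\bar\tau\in\mathcal T$ and $f(\bar x,i)+\bar\tau(i)\le\sigma_\omega(i)/4$ for all $i\in I$.*
2. *If some $(z,\tau)\in X\times\mathcal T$ satisfies $f(z,i)+\tau(i)\le0$ for all $i\in I$, then PLAY does not fail.*

*Proof.* See Appendix A.

### 4.2 The SEARCH and SOLVE Algorithms

The right design depends on the solution, which is unknown. We therefore let PLAY choose the next design through its offsets. For a target value $v\in[-1,1]$, let

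$$
\mathcal T_v=\big\{\tau : \tau(\circ)=-v,\ \text{and } \sigma_\omega\le\tau\le1\text{ on }Y_\rho\text{ for some }\omega\text{ with }|\omega|\le B\big\}.
$$

This set is convex by Lemma 1.

> **Algorithm 2: SEARCH$(B,\rho)$**
>
> A *trial at $v$* starts from $\omega_0=0$. For $k=1,\dots,K=\lceil\log_4(150/\rho)\rceil$:
>
> 1. Let $(x^{(k)},\tau^{(k)})=\text{PLAY}(\omega_{k-1},\mathcal T_v)$. If PLAY fails, the trial fails.
> 2. Let $\omega_k$ be a design witnessing $\tau^{(k)}\in\mathcal T_v$.
>
> A successful trial yields $\hat x=\sum_k4^kx^{(k)}\big/\sum_k4^k$ and $\hat\omega=\omega_K$.
>
> Run a trial at $1$, and fail if it fails. Otherwise bisect $[-1,1]$, moving the upper endpoint after a success and the lower endpoint after a failure. When the interval has length at most $\rho/2$, return its upper endpoint $v$ and the corresponding $(\hat x,\hat\omega)$.

The confidence level of SEARCH is divided equally among its $O(\log^2(2/\rho))$ calls to PLAY.

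> **Algorithm 3: SOLVE$(\epsilon,\delta)$**
>
> For $j=0,1,2,\dots$, put $\rho=2^{-j}\epsilon/5$ and $B=R^2/\rho^2$. Use confidence level $\delta\rho$ in each step.
>
> 1. Run SEARCH$(B,\rho)$. If it fails, go to the next $j$. Otherwise obtain $(v,\hat x,\hat\omega)$.
> 2. Run PLAY$(\hat\omega,\{\tau\})$, where $\tau=0$ on $Y_\rho$ and $\tau(\circ)=-(v-4\epsilon/5)$. If this run *fails*, return $\hat x$.

Step 2 tries to improve the objective substantially. Its failure certifies that $\hat x$ is nearly optimal.

## 5 Theoretical Analysis

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. An *iteration* consists of one scenario and one learner step. Put

$$
L(\rho)=\log^2(2/\rho)\,\log\frac{N_\rho}{\rho\delta}.
$$

The notation $\widetilde O$ hides this factor and other logarithms.

### 5.1 Upper Bounds

**Theorem 1 (Fixed budget).** *Under Assumptions 1–3, SEARCH$(B,\rho)$ with confidence level $\delta$ uses $O(R^2\rho^{-2}L(\rho))$ iterations and $O((B+R^2\rho^{-2})L(\rho))$ measurements. With probability at least $1-\delta$:*

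1. *any returned point is feasible;*
2. *if some $z$ has $\operatorname{mar}(z)\ge\rho$ and $V_{50}(z)<B$, then a point $\hat x$ is returned, and $f_0(\hat x)\le f_0(z)+\rho$ for every such $z$.*

**Theorem 2 (Optimization at the cost of verification).** *Under Assumptions 1–3, the following holds with probability at least $1-\delta$. Any point returned by SOLVE is $\epsilon$-optimal. Moreover, for every $\epsilon$-optimal $z$ such that*

$$
B_z=V_{250}(z)+\frac{R^2}{\min\{\epsilon,\operatorname{mar}(z)\}^2}
$$

*is finite, SOLVE stops after $O\big(B_z\,L(R/(10\sqrt{B_z}))\big)$ iterations and measurements.*

*Proofs of Theorems 1 and 2.* See Appendix B.

The central point is that the $k$-th run of a trial guarantees

$$
f(x^{(k)},y)\le\tfrac14\sigma_{\omega_{k-1}}(y)-\sigma_{\omega_k}(y),\qquad\forall y\in Y_\rho. \tag{1}
$$

A run may violate a constraint that it measured coarsely. However, it measured that constraint coarsely only because the previous run reserved slack there. The designs need not converge, and no single $x^{(k)}$ need be feasible. Still, with weights $4^k$ the right-hand sides of (1) telescope.

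### 5.2 Lower Bounds

For a function $g$ on $Y$, the *$g$-shift* of an instance adds $g$ to every hidden function $G$. It replaces $f(x,y)$ by $f(x,y)+g(y)$. It changes neither the objective nor the subgradients in $x$, so the algorithm may be given both for free.

**Theorem 3.** *Let the measurement noise be standard Gaussian, and fix any instance and any $\kappa>0$. Suppose an algorithm is safe on every $g$-shift with $g\in2\kappa\mathcal G$. Suppose also that on the given instance it returns an $\epsilon$-optimal point within $n$ measurements, with probability at least $1/2$. Then*

$$
n\ge\tfrac1{64}\inf\{V_\kappa(z): z\text{ is }\epsilon\text{-optimal}\}.
$$

*Proof.* See Appendix C.

Taking $g\equiv1$ in Definition 1 shows that $\operatorname{mar}(z)^{-2}\le1+V_\kappa(z)$ for $\kappa\ge1$. So Theorems 2 and 3, with $\kappa=250$, show that SOLVE stops after $\widetilde O(R^2(n+\epsilon^{-2}))$ measurements. The competing algorithm may be tailored to the instance.

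**Remark 1.** For a general class, this comparison requires the competitor to be safe on a constant dilation of $\mathcal G$. For Hölder classes, Theorem 4 compares algorithms that are safe on the same class.

### 5.3 Hölder Constraints

Let $Y=[0,1]^m$ with the norm $\|\cdot\|_\infty$. Fix $\alpha>0$ and put $q=\lceil\alpha\rceil-1$. Let $\mathcal G$ consist of the functions whose partial derivatives up to order $q$ are bounded by $1$, with those of order $q$ being $(\alpha-q)$-Hölder with constant $1$. The Lipschitz case is $\alpha=1$. Constants may now depend on $m$ and $\alpha$, and $\log N_\rho=O(\log(2/\rho))$.

An *evaluation* reads one value $G(y)$ of a scenario. As in SI-CPO, one scenario may be evaluated at several points. Our measurements are rescaled finite differences, each made of $O(1)$ evaluations. For $\alpha=1$ they are multiples of $(G(y)-G(y'))/\|y-y'\|_\infty$.

For a closed dyadic cube $D\subset Y$, let $h_D$ be its side length and let $\Delta_z(D)=\min_D\Delta_z$. For feasible $z$, define

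$$
\Phi(z)=\sum_{D:\ \Delta_z(D)\le h_D^\alpha}\left(\frac{h_D^\alpha}{\Delta_z(D)}\right)^2,\qquad
\Phi_\epsilon^*=\inf\{\Phi(z): z\text{ is }\epsilon\text{-optimal}\}.
$$

**Theorem 4.**

1. *With probability at least $1-\delta$, SOLVE uses $\widetilde O\big(\Phi(z)+R^2/\min\{\epsilon,\operatorname{mar}(z)\}^2\big)$ iterations and evaluations, for every $\epsilon$-optimal $z$. For Lipschitz convex programs this is $\widetilde O(\Phi_\epsilon^*+\epsilon^{-2})$.*
2. *There is a centered random function $W\in\frac12\mathcal G$, whose law depends only on $m$ and $\alpha$, with the following property. Take any problem with $f(x,\cdot)\in\frac12\mathcal G$ for all $x$, and give it the scenarios $f(x,\cdot)+W$. Suppose an algorithm is safe on all instances with scenarios in $\mathcal G$. If on this instance it returns an $\epsilon$-optimal point within $n\ge2$ evaluations with probability at least $1/2$, then $\Phi^*_\epsilon\le n\cdot\operatorname{polylog}(n)$.*

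The worst-case rate follows without any strict feasibility assumption. An *oracle call* is an evaluation or a subgradient query.

**Corollary 1.** *For feasible Lipschitz convex programs, consider finding $x$ with $f_0(x)\le f^*+\epsilon$ and $\sup_yf(x,y)\le\epsilon$, with probability at least $2/3$. The dimension-free minimax number of oracle calls is*

$$
\widetilde\Theta\big(\epsilon^{-\max\{2,\,m/\alpha\}}\big),
$$

*for both exact and sampled oracles. The upper bound needs only $\widetilde O(\epsilon^{-2})$ scenarios and subgradients.*

**Corollary 2.** *Suppose a Lipschitz convex program has a point of margin $\zeta>0$. Suppose it also has an optimum $x^*$ with $\Delta_{x^*}(y)\ge\beta\operatorname{dist}(y,Y^*)^2$, for some $\beta>0$ and finite nonempty $Y^*\subset Y$. Then, with probability at least $1-\delta$, SOLVE returns an $\epsilon$-optimal point after*

$$
\widetilde O\big(\epsilon^{-\max\{2,\ m/\alpha-m/2\}}\big)
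$$

*oracle calls. This is $\widetilde O(\epsilon^{-2})$ for every fixed $m$ when $\alpha\ge2$. The constant depends on $\zeta$, $\beta$ and $|Y^*|$, none of which is given to the algorithm.*

*Proofs of Theorem 4 and Corollaries 1 and 2.* See Appendix D.

### 5.4 SICMDPs

**Corollary 3.** *Consider a feasible tabular SICMDP with a generative model and $Y=[0,1]^m$. Let $c_y(s,a)$ and $u_y$ be $O(1)$-Lipschitz in $y$. With probability at least $1-\delta$, one can find a mixture of policies whose suboptimality and constraint violation are at most $\epsilon$. This takes $\widetilde O\big(|\mathcal S||\mathcal A|(1-\gamma)^{-4}\epsilon^{-2}\big)$ policy updates and rollouts, and*

$$
\widetilde O\left(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^4\epsilon^2}+\frac1{((1-\gamma)\epsilon)^m}\right)
$$

*evaluations of $c_y(s,a)$ and $u_y$.*

*Proof.* See Appendix E.

The second term is the size of the random grid that SI-CPO draws in a single iteration. Here it is paid once, and it is multiplied neither by the number of iterations nor by the size of the MDP.

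**Remark 2.** Corollary 3 is tabular and returns a mixture. SI-CPO allows function approximation, and each policy it retains is nearly feasible. Theorems 1 and 2 apply to any policy optimizer that satisfies Assumption 3.

## 6 Conclusion

For convex problems, finding a solution takes essentially as many constraint measurements as verifying the easiest one. This gives the oracle complexity of convex semi-infinite programming with Hölder constraints. It also proves a polynomial advantage over the guarantees available through naive discretization, as anticipated in [1].

Our bounds count oracle calls and not arithmetic operations, and the constants in Section 5.3 are exponential in $m$. The instance-wise lower bounds use noise. For exact oracles we have shown tightness only in the worst case.

## A Omitted Proofs in Section 4

**Proof of Lemma 1.** The quantity $\|g\|_\omega^2$ is linear in $\omega$, and $u\mapsto(1+u)^{-1/2}$ is convex. Hence $\sigma_\omega(y)$ is a supremum of convex functions of $\omega$.

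Let $\|\cdot\|_{\mathcal G}$ be the gauge of $\mathcal G$ on its span, and put $w=w^{50}_\omega(y)$. If $t>c\|g\|_{\mathcal G}$, then $g/t\in50\mathcal G$, so $|g(y)|\le w\sqrt{t^2+\|g\|_\omega^2}$. Therefore

$$
|g(y)|\le w\,\big(c\|g\|_{\mathcal G}+\|g\|_\omega\big).
$$

Give $\operatorname{span}\mathcal G\times L^2(\omega)$ the norm $c\|g\|_{\mathcal G}+\|u\|_{L^2(\omega)}$. On the subspace of pairs $(g,\,e\mapsto e(g))$, the functional $g(y)$ has norm at most $w$. Extend it by the Hahn–Banach theorem. The first component of the extension is at most $cw$ in absolute value on $\mathcal G$. The second is integration against some $\phi_y$ of norm at most $w$. ∎

**Proof of Lemma 2.** Let $\mathbb E_t$ condition on everything up to and including Step 2 of iteration $t$. Put

$$
g_t(i)=\frac{f(x_t,i)+\tau_t(i)}{\sigma(i)}.
$$

*Moments.* Given the scenario, the mean of $U_t(y)$ is within $c$ of $G(y)/\sigma(y)$, by Lemma 1. Since $\mathbb E[Z_j^2\mid G,e_j]\le2$, its conditional variance is at most

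$$
\frac{2|\omega|\,\|\phi_y\|^2_{L^2(\omega)}}{b\,\sigma(y)^2}\le\frac{2B}b\le2M.
$$

Thus $\mathbb E_tU_t(y)^2\le(\rho^{-1}+c)^2+2M\le6M$. The estimate $U_t(\circ)$ is unbiased and obeys the same bound. Clipping at $6M/c$ changes each mean by at most $c$. Hence, for all $i\in I$,

$$
|\mathbb E_t\hat g_t(i)-g_t(i)|\le2c,\qquad \mathbb E_t\hat g_t(i)^2\le20M,\qquad|\hat g_t(i)|\le8M/c. \tag{2}
$$

Let $Q_t=\langle p_t,\hat g_t+\eta\hat g_t^2\rangle$. Since $\eta|\hat g_t|\le1$, we have $|Q_t|\le2\langle p_t,|\hat g_t|\rangle$. So (2) gives

$$
\mathbb E_tQ_t\le\langle p_t,g_t\rangle+3c,\qquad\mathbb E_tQ_t^2\le80M,\qquad|Q_t|\le16M/c. \tag{3}
$$

If a pair $(z,\tau)$ as in part 2 exists, fix one before the run, and put

$$
D_t=\frac{f(x_t,i_t)-f(z,i_t)}{\sigma(i_t)},\qquad |D_t|\le\frac2\rho.
$$

*The good event.* Apply Lemma 7 to the sequences $\hat g_t(i)$ for $i\in I$, and to $Q_t$ and $D_t$. Apply Assumption 3 to $\sum_t\rho D_t$. For large $C_0$, the following hold together with probability at least $1-\delta'$:

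- the average of each sequence is within $c$ of the average of its conditional means;
- $\frac1T\sum_tD_t\le\sqrt{M\log(4/\delta')/T}\le c$.

We work on this event.

*Part 1.* If PLAY returns, then $\frac1T\sum_tg_t(i)\le8c+c+2c<1/4$ for every $i$. Convexity of $f(\cdot,i)$ and of $\mathcal T$ gives the claim.

*Part 2.* By the choice of $\tau_t$,

$$
\langle p_t,g_t\rangle=\mathbb E_tD_t+\Big\langle p_t,\frac{f(z,\cdot)+\tau_t}\sigma\Big\rangle\le\mathbb E_tD_t+c.
$$

So $\frac1T\sum_t\langle p_t,g_t\rangle\le3c$. By (3) and the good event, $\frac1T\sum_tQ_t\le7c$. Lemma 8 now gives

$$
\max_i\frac1T\sum_t\hat g_t(i)\le\frac{\log|I|}{\eta T}+7c\le8c.
$$

Thus PLAY returns. ∎

## B Omitted Proofs in Section 5.1

**Proof of Theorem 1.** Each call to PLAY takes $T$ iterations and at most $Tb\le T(1+B/M)$ measurements. This gives the stated counts. Apply Lemma 2 to each call, conditionally on the earlier calls. With probability at least $1-\delta$, its conclusions hold for all of them.

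Consider a successful trial at $v$, and write $\sigma_k=\sigma_{\omega_k}$. Since $\tau^{(k)}\ge\sigma_k$ on $Y_\rho$, Lemma 2 gives (1). Therefore, on $Y_\rho$,

$$
\sum_{k=1}^K4^kf(x^{(k)},y)\le\sum_{k=1}^K\big(4^{k-1}\sigma_{k-1}(y)-4^k\sigma_k(y)\big)=\sigma_0(y)-4^K\sigma_K(y).
$$

We have $\sigma_0(y)\le50\le4^K\rho/3\le4^K\sigma_K(y)/3$ and $\sum_k4^k\le\frac43\,4^K$. Also $f_0(x^{(k)})\le v+\rho/4$ for each $k$. By convexity,

$$
f(\hat x,y)\le-\tfrac12\sigma_{\hat\omega}(y)\ \text{ on }Y_\rho,\qquad f_0(\hat x)\le v+\rho/4. \tag{4}
$$

The function $f(\hat x,\cdot)$ is a mean of elements of $\mathcal G$. By Assumption 2, passing from $Y_\rho$ to $Y$ costs at most $\rho/8$. Since $\sigma_{\hat\omega}\ge\rho$, the point $\hat x$ is feasible.

Now let $\operatorname{mar}(z)\ge\rho$ and $V_{50}(z)<B$. The vector $\tau$ with $\tau=\Delta_z$ on $Y_\rho$ and $\tau(\circ)=-v$ belongs to $\mathcal T_v$. If $v\ge f_0(z)$, the pair $(z,\tau)$ satisfies the hypothesis of part 2 of Lemma 2, so the trial succeeds.

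In particular, the trial at $1$ succeeds, and the lower endpoint of the bisection never exceeds $f_0(z)$. The returned value thus satisfies

$$
v\le f_0(z)+\rho/2. \tag{5}
$$

Combining (4) and (5) finishes the proof. ∎

**Proof of Theorem 2.** The confidence levels sum to at most $4\delta/5$. We work on the event that the conclusions of Lemma 2 hold for every call.

*Correctness.* Suppose SOLVE returns $\hat x$. It is feasible by Theorem 1. Since Step 2 failed, part 2 of Lemma 2 shows that $f^*>v-4\epsilon/5$. By (4), $f_0(\hat x)\le v+\epsilon/20<f^*+\epsilon$.

*Stopping.* Let $z$ be $\epsilon$-optimal with $B_z<\infty$. Let $x^*$ be an optimum, and put $z'=\frac15z+\frac45x^*$. Then

$$
f_0(z')\le f^*+\epsilon/5,\qquad \Delta_{z'}\ge\Delta_z/5.
$$

Definition 1 gives $w^{50}_{25\omega}=\frac15w^{250}_\omega$, so $V_{50}(z')\le25V_{250}(z)$.

Consider the first stage with $\rho<R/(5\sqrt{B_z})$. It has $\rho\ge R/(10\sqrt{B_z})$, $\operatorname{mar}(z')\ge\rho$ and $V_{50}(z')<B$. If this stage is reached, SEARCH succeeds, and (5) gives $v\le f^*+\epsilon/5+\rho/2$.

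Suppose Step 2 returned a point $x'$. Then

$$
f(x',y)\le\tfrac14\sigma_{\hat\omega}(y)\ \text{ on }Y_\rho,\qquad f_0(x')\le v-\tfrac45\epsilon+\tfrac14\rho.
$$

By (4), the midpoint of $\hat x$ and $x'$ has constraint values at most $-\rho/8$ on $Y_\rho$, so it is feasible. Its objective is at most

$$
v-\tfrac25\epsilon+\tfrac14\rho\le f^*-\tfrac15\epsilon+\tfrac34\rho<f^*,
$$

which is impossible. So SOLVE stops by this stage. The budgets grow geometrically and $L$ is nonincreasing, which gives the stated total. ∎

## C Omitted Proofs in Section 5.2

The output of an algorithm is random, and different outputs may have different nearly binding constraints. The following lemma handles this by passing to the mean output.

**Lemma 3.** *Suppose that, with probability at least $1/2$, an algorithm returns an $\epsilon$-optimal point $\hat x$ within $n$ measurements. Call this event $E$, and put $z=\mathbb E[\hat x\mid E]$. Then $z$ is $\epsilon$-optimal.*

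*Suppose also that the algorithm is safe on a second instance, with constraints $f(x,y)+g(y)$, and that $g(y)>2\Delta_z(y)$ for some $y$. Let $P$ and $P'$ be the laws of its runs on the two instances, stopped before measurement $n+1$. Then $\mathrm{KL}(P\|P')\ge1/32$.*

*Proof.* Jensen's inequality shows that $z$ is $\epsilon$-optimal and that $\mathbb E[\Delta_{\hat x}(y)\mid E]\le\Delta_z(y)$. On $E$ the slack is nonnegative, so Markov's inequality gives

$$
P\big(\Delta_{\hat x}(y)<g(y)\mid E\big)\ge1/2.
$$

The stopped run therefore returns a point with $f(\hat x,y)+g(y)>0$ with probability at least $1/4$ under $P$. By safety, this event has probability at most $1/8$ under $P'$. Pinsker's inequality gives the claim. ∎

**Proof of Theorem 3.** Take $z$ from Lemma 3. Let $\bar\omega$ be the expected counting measure of the measurements in the stopped run, so that $|\bar\omega|\le n$.

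Consider a $g$-shift. Adding the unshifted scenarios to the record of the run can only increase the divergence. The chain rule for Gaussian observations then gives $\mathrm{KL}(P\|P')\le\frac12\|g\|_{\bar\omega}^2$. By Lemma 3 and the symmetry of $\mathcal G$,

$$
g\in2\kappa\mathcal G,\quad\|g\|_{\bar\omega}<\tfrac14\quad\Longrightarrow\quad|g|\le2\Delta_z\text{ on }Y.
$$

Put $\omega=64\bar\omega$. For any $g\in\kappa\mathcal G$, the function $2g/\sqrt{1+\|g\|^2_\omega}$ satisfies the left-hand side. Hence $w^\kappa_\omega\le\Delta_z$, and $V_\kappa(z)\le64n$. ∎

## D Omitted Proofs in Section 5.3

Fix a feasible $z$ and write $\Delta_D=\Delta_z(D)$. The *level* of $D$ is $\log_2(1/h_D)$. For $\lambda>0$, put

$$
\Phi_\lambda=\sum_{D:\ \Delta_D\le\lambda h_D^\alpha}(h_D^\alpha/\Delta_D)^2.
$$

The cube $Y$ itself shows that $\Phi(z)=\Phi_1\ge\operatorname{mar}(z)^{-2}\ge1$.

**Lemma 4.** *If $\lambda\le\Lambda$, then $\Phi_\Lambda\le C(\Lambda/\lambda)^{m/\alpha}(\Phi_\lambda+\lambda^{-2})$.*

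*Proof.* Let $j=\lceil\alpha^{-1}\log_2(\Lambda/\lambda)\rceil$. A cube counted in $\Phi_\Lambda$ but not in $\Phi_\lambda$ contributes at most $\lambda^{-2}$. At most $2^{jm}$ such cubes have level below $j$.

For each remaining one, its $j$-th ancestor is counted in $\Phi_\lambda$ and contributes at least $\lambda^{-2}$ there. Each ancestor is used at most $2^{jm}$ times. So $\Phi_\Lambda\le\Phi_\lambda+2^{jm}(\Phi_\lambda+\lambda^{-2})$. ∎

**Lemma 5.** *There is a set $\mathcal E$ of measurements, each made of $O(1)$ evaluations, such that every $z$ of positive margin satisfies*

$$
V_{50}(z)\le V_{250}(z)\le C\,\Phi(z)\log(2/\operatorname{mar}(z)).
$$

*Proof.* Let $I_Dg$ be the tensor-product interpolant of $g$ of coordinate degree $q$, at a fixed pattern of $(q+1)^m$ nodes rescaled to $D$. Its Lebesgue constant does not depend on $D$, and it reproduces Taylor polynomials of degree $q$. Therefore $|g-I_Dg|\le Ch_D^\alpha$ on $D$, for all $g\in\mathcal G$.

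Let $D'$ be the parent of $D$, with $I_{D'}=0$ when $D=Y$. For each node $\xi$ of $D$, define

$$
e_{D,\xi}(g)=\frac{(g-I_{D'}g)(\xi)}{C_1h_D^\alpha}.
$$

For a suitable $C_1$ these functionals are bounded by $1$ on $\mathcal G$. Each needs at most $(q+1)^m+1$ evaluations. Put $\|g\|_D^2=\sum_\xi e_{D,\xi}(g)^2$.

Fix $y$, and a chain $Y=D_0\supset D_1\supset\cdots$ of cubes containing it, where $D_k$ has level $k$. We have $I_{D_k}g(y)\to g(y)$ and $I_Dg-I_{D'}g=I_D(g-I_{D'}g)$. Telescoping gives

$$
|g(y)|\le C_2\sum_{k\ge0}2^{-k\alpha}\|g\|_{D_k}. \tag{6}
$$

Let $g\in250\mathcal G$, so that $\|g\|_D=O(1)$. For a large constant $\Lambda\ge1$, the levels with $\Lambda2^{-k\alpha}<\Delta_z(y)$ contribute at most $\Delta_z(y)/2$ to (6). There are at most $J=O(\log(2/\operatorname{mar}(z)))$ other levels, and their cubes satisfy $\Delta_D\le\Lambda h_D^\alpha$.

For every cube with $\Delta_D\le\Lambda h_D^\alpha$, give each of its measurements the mass

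$$
\omega_D=4C_2^2J\,(h_D^\alpha/\Delta_D)^2.
$$

Since $\Delta_{D_k}\le\Delta_z(y)$, the Cauchy–Schwarz inequality bounds the contribution of those other levels by

$$
C_2\Big(\sum_k\frac{2^{-2k\alpha}}{\omega_{D_k}}\Big)^{1/2}\|g\|_\omega\le\tfrac12\Delta_z(y)\|g\|_\omega.
$$

Thus $|g(y)|\le\Delta_z(y)\sqrt{1+\|g\|_\omega^2}$, which means that $w^{250}_\omega\le\Delta_z$. Finally, $|\omega|=O(J\Phi_\Lambda)=O(J\Phi(z))$ by Lemma 4. ∎

**Proof of Theorem 4.** Part 1 follows from Theorem 2, Lemma 5 and the inequality $\Phi(z)\ge\operatorname{mar}(z)^{-2}$.

For part 2, let $3D$ be the concentric triple of $D$. Let $\psi_D$ be a rescaled copy of a fixed smooth function, with $\mathbf 1_D\le\psi_D\le\mathbf 1_{3D}$. At each level, every point lies in at most $4^m$ of the sets $3D$.

For any signs $\chi_D$, the derivatives of order $j\le q+1$ of $\sum_{D\text{ of level }k}\chi_Dh_D^\alpha\psi_D$ are $O(2^{-k(\alpha-j)})$. So this sum lies in $C\mathcal G$, with $C$ independent of $k$. Take independent uniform signs and put

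$$
W=\sum_{k\ge0}\theta_k\sum_{D\text{ of level }k}\chi_Dh_D^\alpha\psi_D,\qquad\theta_k=\frac{c_0}{(k+1)^2}.
$$

For small $c_0\le1$ we have $W\in\frac12\mathcal G$, whatever the signs.

Take $z$ from Lemma 3, with evaluations as the measurements. Let $n_D$ be the expected number of evaluations in $3D$ during the stopped run. Consider a cube $D$ of level $k$ with $\Delta_D\le\theta_kh_D^\alpha/5$, and any $\mu$ with

$$
\frac{2\Delta_D}{\theta_kh_D^\alpha}<\mu\le\frac12.
$$

Form a second instance by giving $\chi_D$ mean $\mu$. Its scenarios still lie in $\mathcal G$. On $D$, its constraints are raised by $\mu\theta_kh_D^\alpha>2\Delta_D$.

Reveal the sign $\chi_D$ of a scenario when that scenario is first evaluated in $3D$. All other randomness has the same law in both instances. Each revealed sign contributes $-\frac12\log(1-\mu^2)\le\mu^2$ to the divergence, so Lemma 3 gives $\mu^2n_D\ge1/32$. Letting $\mu$ decrease to its lower limit, we get $\Delta_D>0$ and

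$$
(h_D^\alpha/\Delta_D)^2\le128\,\theta_k^{-2}\,n_D. \tag{7}
$$

For $D=Y$, either $\Delta_D>c_0/5$ or (7) applies. In both cases $\operatorname{mar}(z)\ge c_0/\sqrt{128n}$. So only levels up to some $J=O(\log n)$ contribute to $\Phi_1$.

Put $\lambda=\theta_J/5$. Summing (7) gives $\Phi_\lambda\le128\,\theta_J^{-2}(J+1)4^mn$. Lemma 4 then gives $\Phi(z)\le n\cdot\operatorname{polylog}(n)$. ∎

**Proof of Corollary 1.** *Upper bound.* Replace the constraints by $(f-\epsilon)/2$. The new scenarios lie in $\mathcal G$, and an optimum $x^*$ of the original problem has margin at least $\rho=\epsilon/2$. Hence

$$
\Phi(x^*)\le\sum_{k:\ 2^{-k\alpha}\ge\rho}2^{km}\,\frac{2^{-2k\alpha}}{\rho^2}=\widetilde O\big(\epsilon^{-\max\{2,m/\alpha\}}\big).
$$

Lemma 5 turns this into a known bound on $V_{50}(x^*)$. Apply Theorem 1 with twice that bound as the budget.

*Lower bound.* It suffices to treat exact oracles. Without constraints, randomized first-order methods need $\Omega(\epsilon^{-2})$ calls in high dimension [21, 22].

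For the other term, take $X=[0,1]$, $f_0(x)=-x$ and $f(x,y)=xg(y)$. For small $\epsilon$, the class $\mathcal G$ contains $J=\Omega(\epsilon^{-m/\alpha})$ nonnegative bumps of height $4\epsilon$ with disjoint supports. If $g=0$, a correct answer has $x\ge1-\epsilon$. If $g$ is one of the bumps, a correct answer has $x\le1/4$.

When $g=0$, an algorithm making $n$ calls visits some support with probability at most $n/J$. Until it does, its runs with and without that bump coincide. Correctness on both instances forces $n/J\ge1/3$. ∎

**Proof of Corollary 2.** Let $x_\zeta$ have margin $\zeta$. The point $z=(1-\epsilon/2)x^*+(\epsilon/2)x_\zeta$ is $\epsilon$-optimal, and

$$
\Delta_z(y)\ge\tfrac12\epsilon\zeta+\tfrac12\beta\operatorname{dist}(y,Y^*)^2.
$$

Group the cubes counted in $\Phi(z)$ by their side length $h$ and by the dyadic range $u\le\Delta_D<2u$. Then $\epsilon\zeta/4\le u\le h^\alpha$, so there are $O(\log^2(2/\epsilon))$ groups. A group has $O((1+\sqrt u/h)^m)$ cubes, and it contributes

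$$
O\big(u^{-2}+u^{m/2-2}h^{2\alpha-m}\big).
$$

The last term is monotone in $h\in[u^{1/\alpha},1]$. Checking both endpoints bounds the contribution by $O(u^{-2}+u^{m/2-m/\alpha})$. Now apply Theorem 4. ∎

## E Omitted Proofs in Section 5.4

We use a sampled version of the learner of [23], which runs exponential weights at each state.

**Lemma 6.** *Let $X$ be the set of occupancy measures, and let $f(\nu,i)=\nu^\top\ell_i$ with $|\ell_i|\le1$. With a generative model, Assumption 3 holds with*

$$
R=O\Big(\sqrt{|\mathcal S||\mathcal A|\log(2|\mathcal A|)}\big/(1-\gamma)\Big).
$$

*Each step uses one rollout and one evaluation of $\ell_{i_t}$.*

*Proof.* Put $n=|\mathcal S||\mathcal A|$ and $\eta=\sqrt{\log(2|\mathcal A|)/(nT)}$. Start from the uniform policy. Let $q_t$ be $(1-\gamma)$ times the action-value function of $\pi_t$ for the cost $\lambda_t\ell_{i_t}$.

Draw $(s_t,a_t)$ uniformly and follow $\pi_t$ from it, stopping with probability $1-\gamma$ before each transition. Let $Z_t$ be the value of $\lambda_t\ell_{i_t}$ at the last pair. Then $\hat q_t=nZ_t\mathbf 1_{(s_t,a_t)}$ is unbiased for $q_t$. Update

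$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(-\eta\hat q_t(s,a)).
$$

We may assume $T\ge n\log(2|\mathcal A|)\log(2/\delta)$, since otherwise the trivial regret bound $2T$ suffices. Then $\eta n\le1$. Fix a comparator $\pi'$ with state occupancy measure $d'$, and put

$$
\xi_t=\sum_{s,a}d'(s)\Big[\big(\pi_t(a|s)-\pi'(a|s)\big)\hat q_t(s,a)-\eta\,\pi_t(a|s)\hat q_t(s,a)^2\Big].
$$

Lemma 8, applied to $-\hat q_t(s,\cdot)$ at each state, gives $\sum_t\xi_t\le\eta^{-1}\log|\mathcal A|$. Conditionally on the past and on $(i_t,\lambda_t)$, the performance difference identity gives

$$
\mathbb E_t\xi_t\ge(1-\gamma)\lambda_t(\nu_{\pi_t}-\nu_{\pi'})^\top\ell_{i_t}-\eta n.
$$

Also $|\xi_t|\le n\,d'(s_t)\big(2\pi_t(a_t|s_t)+\pi'(a_t|s_t)\big)$. Hence $|\xi_t|\le3n$ and $\mathbb E_t\xi_t^2\le9n$. By Lemma 7, with probability at least $1-\delta$, the regret multiplied by $1-\gamma$ is at most

$$
\frac{\log|\mathcal A|}\eta+\eta nT+\sqrt{18nT\log(2/\delta)}+6n\log(2/\delta).
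$$

This is $O\big(\sqrt{nT\log(2|\mathcal A|)\log(2/\delta)}\big)$. ∎

**Proof of Corollary 3.** Costs lie in $[0,1]$, so feasibility implies $u_y\ge0$. Capping $u_y$ at $1/(1-\gamma)$ does not change the feasible set. After division by a constant, the functions $y\mapsto c_y(s,a)-(1-\gamma)u_y$ therefore lie in $\mathcal G$ with $\alpha=1$.

Use the scenarios of Example 2 and the learner of Lemma 6. Repeat the upper-bound argument of Corollary 1 with accuracy of order $(1-\gamma)\epsilon$. Theorem 1 gives the stated counts. Scenarios are drawn only at the learner's policies, and the output is an explicit mixture of them. ∎

## F Auxiliary Lemmas

**Lemma 7 (Freedman's inequality [24]).** *Let $\xi_1,\dots,\xi_T$ be adapted, and let $\mathbb E_t$ denote conditional expectation given the history before $\xi_t$. Suppose $|\xi_t|\le u$ and $\mathbb E_t\xi_t^2\le v$. Then, with probability at least $1-\delta$,*

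$$
\Big|\sum_t(\xi_t-\mathbb E_t\xi_t)\Big|\le\sqrt{2Tv\log(2/\delta)}+2u\log(2/\delta).
$$

**Lemma 8 (Exponential weights).** *Let $p_t(i)\propto\exp(\eta\sum_{j<t}g_j(i))$ on a finite set $I$, and suppose $\eta|g_t(i)|\le1$. Then*

$$
\max_i\sum_tg_t(i)\le\frac{\log|I|}\eta+\sum_t\langle p_t,g_t+\eta g_t^2\rangle.
$$

*Proof.* We have $\exp(u)\le1+u+u^2$ for $|u|\le1$. So the logarithm of the total weight grows by at most $\eta\langle p_t,g_t+\eta g_t^2\rangle$ in step $t$. It starts at $\log|I|$ and ends at no less than $\eta\max_i\sum_tg_t(i)$. ∎
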